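\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Turn Inference-Time Alignment with Imperfect Models:\\ Optimal Regret and Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference-time alignment improves a base policy by searching against a learned reward model. For a single response, the best possible regret against a policy of coverage $C$ is of order $\eps\sqrt C$, where $\eps$ is the error of the model, and polynomially many model calls attain it. The known method chooses among complete responses, so it does not apply to an agent whose actions alternate with random observations. We prove that the same regret is attainable in every such environment, even when the simulator is also inexact, with $(2H)^{\mathrm{polylog}(C/\eps)}$ calls over a horizon of $H$. The bound is independent of the number of states and requires no function approximation. We also prove that $H^{\Omega(\log(1/\eps))}$ calls are necessary for $H\ge1/\eps$, already when $C=2$. Thus interaction leaves the optimal regret unchanged and raises its cost from polynomial to quasi-polynomial.
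\end{abstract}

\section{Introduction}
Inference-time alignment spends computation at deployment to improve on a fixed base policy. The search is guided by a reward model, which is accurate only on average over the behavior of the base policy. A search that moves too far from this behavior exploits the errors of the model, a failure known as reward hacking. \citet{huang2025} determine what is achievable for a single response. Let $\eps$ be the root-mean-square error of the model, and call the second moment of a policy's likelihood ratio to the base policy its coverage. Every algorithm has worst-case regret $\Omega(\eps\sqrt C)$ against policies of coverage $C$, and best-of-$N$ sampling does not attain this rate. Sampling from a $\chi^2$-regularized policy attains it with $\widetilde O(\sqrt C/\eps)$ calls.

An agent that uses tools or talks to a user acts over many turns and receives random observations between them. Extending the result above to such an agent meets three obstacles. (i) The agent cannot choose among simulated trajectories, because it does not control which observations occur. (ii) General planners in large stochastic environments have cost exponential in the horizon \citep{kearns2002}. (iii) The $\chi^2$ penalty applies to the whole trajectory, so the right action at a state depends on the likelihood ratio already spent in reaching it. It has therefore been open whether the optimal regret can be attained at a cost subexponential in the horizon.

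In this paper, we show that it can, at quasi-polynomial cost. Let $J(\pi)$ and $C(\pi)$ be the expected reward and the coverage of a policy in the model. For every small $\alpha>0$, we construct a policy $\hat\pi$ with
\[
J(\hat\pi)-\alpha C(\hat\pi)\ \ge\ J(\pi)-9\alpha C(\pi)\qquad\text{for all }\pi,
\]
and we execute it with $(2H)^{\mathrm{polylog}(1/\alpha)}$ calls. This yields regret $O(\eps\sqrt C)$ in the real environment when the reward model and the simulator both have error $\eps$. We then prove that no agent attains this regret with $\mathrm{poly}(H,C,1/\eps)$ calls.

The analysis halves the error at all states simultaneously. Where the optimal policy pays a large penalty, a slight increase of its penalty coefficient absorbs the error. Elsewhere, its trajectory splits into a small number of segments, independent of $H$, on which its likelihood ratio is nearly constant. Each segment is a concave problem that we need to solve only to modest relative accuracy.

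\vskip4pt
\noindent{\bf Related works.} The closest work is \citet{huang2025}, from which we take the single-turn problem, the benchmark $\eps\sqrt C$, and the use of the $\chi^2$ penalty. This penalty is used at training time by \citet{huang2024} and \citet{laidlaw2025}. Later work on a single response studies win rates, unknown rewards, and general preferences \citep{sriraman2026,hanneke2026,hosseini2026}. \citet{bhandari2026} study best-of-$N$ sampling at the level of turns.

Planning at a cost independent of the number of states begins with \citet{kearns2002}. \citet{grill2019} and \citet{meunier2025} obtain cost polynomial in the inverse accuracy for entropy-regularized problems with an exact model and a fixed discount factor. Our concerns are the horizon and the error of the model. For optimal stopping, \citet{goldberg2018} show that $k$ levels of nested expectations give error $O(1/k)$ for every horizon. Our stopping subroutine restarts their basic step from every state, in the manner of the supersolution iteration of \citet{chen2007}. We also use the sequence form of policies \citep{stengel1996}, the performance difference identity \citep{kakade2002}, the Frank--Wolfe method \citep{jaggi2013}, and random thresholds in the spirit of \citet{saks1999}.

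\vskip4pt
\noindent{\bf Notations.} We write $x_+=\max\{x,0\}$ and $[M]=\{1,\dots,M\}$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants. All stopping times are at most $H$.

\section{Background}
This section describes the interaction model and the alignment problem.

\subsection{Multi-Turn Interaction}
An episode has $H$ steps. The state at depth $h$ is the history $s_h=(a_0,o_1,\dots,a_{h-1},o_h)$, where the actions lie in $\{-1,1\}$ and the observations lie in a countable set. A policy maps states to distributions over actions. The base policy is uniform. The \emph{weight} of a policy $\pi$ started at $s_i$ is its likelihood ratio to the base policy,
\[
w^\pi(s_h)=\prod_{j=i}^{h-1}2\pi(a_j\,|\,s_j).
\]

This model covers every base policy that produces a response by feeding $k$ fair bits to a sampler. We regard the bits as the actions and insert dummy observations within a turn, so that $H$ is $k$ times the number of turns. A policy over responses is reproduced by drawing its response and then a uniformly random seed that generates it. This leaves its likelihood ratio unchanged.

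\subsection{Inference-Time Alignment}
The real environment has a transition kernel $P^\dagger$ and a terminal reward $R^\dagger(s_H)\in[0,1]$. The agent has a simulator $P$ and a reward model $R(s_H)\in[0,1]$. A \emph{call} draws $s'\sim P(\cdot\,|\,s,a)$ or evaluates $R$. The agent may make calls before each real action.

We write $\EE_\pi$ for expectation under $\pi$ in the simulator, and $\EE_0$ and $\PP_0$ for the base policy. For a policy started at $s$, let
\[
J_s(\pi)=\EE_0[w^\pi(s_H)R(s_H)\,|\,s],\qquad C_s(\pi)=\EE_0[w^\pi(s_H)^2\,|\,s]\ge1 .
\]
We omit $s$ when it is the empty history $s_0$. The real counterparts are $J^\dagger(\pi)$ and the coverage $C^\dagger(\pi)$. The \emph{regret} against $\pi$ is $J^\dagger(\pi)$ minus the expected real reward of the agent.

\section{Algorithm}\label{sec:alg}
We describe the algorithm with exact conditional expectations. The agent estimates them on demand by nested simulation, as explained in \S\ref{app:mc}. Whenever a threshold is said to lie in an interval, it is drawn uniformly from that interval before the episode. All guarantees for the exact algorithm hold for every draw.

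\subsection{Parameterization with Weights}
Fix a start state $s=s_i$. For a bounded function $f$ on states, let $Pf(s',a)$ be the mean of $f$ under $P(\cdot\,|\,s',a)$. We split the change in $f$ into an action part and an observation part,
\begin{equation}\label{eq:split}
f(s_h)=f(s)+\underbrace{\sum_{j=i}^{h-1}\bigl(Pf(s_j,a_j)-f(s_j)\bigr)}_{\displaystyle(\cA f)_h}+\underbrace{\sum_{j=i}^{h-1}\bigl(f(s_{j+1})-Pf(s_j,a_j)\bigr)}_{\displaystyle(\cM f)_h}.
\end{equation}
The process $\cM f$ is a mean-zero martingale under every policy. For a function $F$ of the terminal state, let $\bar F(s')=\EE_0[F\,|\,s']$. Let $\cV$ be the space of functions $\sum_{j=i}^{H-1}a_j\phi(s_j)$ with $\phi$ bounded, and let $\|\cdot\|$ be the norm of $L^2(\PP_0(\cdot\,|\,s))$.

\begin{proposition}[Weights]\label{prop:weights}
Let $F$ be a bounded function of the terminal states that extend $s$.
\begin{itemize}
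\item[(a)] $F$ is the weight of a policy started at $s$ if and only if $F\ge0$ and $F-1\in\cV$. One such policy is $\pi(a\,|\,s')\propto P\bar F(s',a)$.
\item[(b)] $(\cA\bar F)_H$ lies in $\cV$, and $F-(\cA\bar F)_H$ is orthogonal to $\cV$.
\end{itemize}
\end{proposition}

We also need to solve optimal stopping problems under the base policy. For a bounded payoff $Z$ on states, let $Z^*(s)=\sup_T\EE_0[Z(s_T)\,|\,s]$, where $T$ ranges over stopping times from $s$.

\begin{proposition}[Optimal Stopping]\label{prop:stop}
Let $\zeta>0$, and suppose that $\EE_0[\max_{j\ge h}Z(s_j)\,|\,s_h]\le Z(s_h)+x$ at every state. Then $O(\log(2+x/\zeta))$ iterations of \eqref{eq:stopupdate} produce a $\PP_0$-supermartingale $S$ with $Z^*\le S\le Z^*+\zeta$. For any threshold $u\in[\zeta,2\zeta]$ and any start $s$, the first time $T$ at which $S-Z\le u$ satisfies $\EE_0[Z(s_T)\,|\,s]\ge Z^*(s)-2\zeta$.
\end{proposition}

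The two propositions are proved in \S\ref{app:weights} and \S\ref{app:stop}, respectively.

\subsection{Alignment with One-Step and Segment Updates}
Fix $\alpha\in(0,1/4]$ and set
\[
\ell=\lceil\log_2(1/\alpha)\rceil,\quad \delta=\frac1{16\ell},\quad n=2^{16}\ell^3,\quad \gamma=\frac1{10^7n^2\ell},\quad \zeta=2^{-\ell}\gamma,\quad K=\frac{96}{\gamma^3}.
\]
The algorithm has $\ell$ phases. A phase with scale $\sigma\in[2^{-\ell},1]$ uses
\[
B=16000\,n\ell\sigma,\qquad \mu=24B/\gamma^2 .
\]
Let $\cT$ be the set of integer powers of $1+\gamma$ in $[\alpha^2/\ell,8\ell]$. The \emph{labels} are the points of an evenly spaced grid of mesh $\gamma^2$ on $[1-\delta,1+\delta]$, endpoints included.

Each state $s$ has a finite \emph{library} $\cL(s)$ of policies started at $s$. It initially contains only the base policy, and it only grows. The \emph{value at price $t$} of a policy is $J_s(\pi)-tC_s(\pi)$, and we set
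\[
Y(s,t)=\max_{\pi\in\cL(s)}\ \bigl\{J_s(\pi)-tC_s(\pi)\bigr\}.
\]
Thus $Y$ is nonincreasing in $t$ and $-t\le Y(s,t)\le1$. To \emph{select} from a finite list means to take the first entry whose shortfall from the maximum is at most a threshold in $[\zeta/2,\zeta]$. Each update below uses the libraries as they stood before that update.

\vskip4pt
\noindent{\bf One-Step Update.} For each nonterminal $s$, each $t\in\cT$, and each distribution $p$ over actions whose probabilities are multiples of $\zeta$, we add the following policy to $\cL(s)$. It draws $a\sim p$ and then follows the library policy selected at the next state for the price $2p(a)t$.

\vskip4pt
\noindent{\bf Segment Update.} For each nonterminal $s$ and each $t\in\cT$, we add two policies to $\cL(s)$: the fallback policy of step 1 and the assembled policy of step 4.

\emph{1. Fallback.} Apply Proposition \ref{prop:stop} to $Z=Y(\cdot,(1+\delta)t)$ to obtain $S$. The fallback policy from a state $s'$ follows the base policy until the resulting stopping time. It then follows the library policy selected for the price $(1+\delta)t$. Its value at that price is at least $S(s')-4\zeta$.

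\emph{2. Relaxation.} Let $X=\cA S$, started at $s$. The \emph{deadline} $\bar T$ is the first time $h$ at which $h=H$ or $\max_a|X_h+PS(s_h,a)-S(s_h)|$ exceeds a threshold in $[B/2,B]$. Hence $|X_h|\le B$ for $h\le\bar T$. For a label $\rho$, define
\[
\Gamma(s',\rho)=\min\bigl\{(Y(s',\rho t)-S(s'))_+,\ \sigma\bigr\}.
\]
The \emph{exit policy} for $(s',\rho)$ is selected for the price $\rho t$ from $\cL(s')$ and the fallback policy. Its value at that price is at least $S(s')+\Gamma(s',\rho)-5\zeta$.

An \emph{exit rule} $(T,\rho)$ consists of a stopping time $T\le\bar T$ and a label determined by $s_T$. It proposes to arrive at $s_T$ with weight $\rho$ and then follow the exit policy. Such a proposal need not be realizable. For a finite mixture $\nu$ of exit rules $(T_k,\rho_k)$ with coefficients $\nu_k$, let
\[
F=\sum_k\nu_k\rho_k,\qquad W_h=1+(\cA\bar F)_h,\qquad N_h=\bar F(s_h)-W_h .
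\]
The process $N$ is a $\PP_0$-martingale. By Proposition \ref{prop:weights}, $N_H$ is the orthogonal projection of $F-1$ onto $\cV^\perp$, so it measures how far the proposal is from a policy. We maximize the concave objective
\begin{equation}\label{eq:phi}
\Phi(\nu)=\sum_k\nu_k\,\EE_0\bigl[\rho_k\bigl(\Gamma(s_{T_k},\rho_k)+X_{T_k}\bigr)\,\big|\,s\bigr]-\mu\|N_H\|^2 .
\end{equation}

\emph{3. Optimization.} Start from a rule that exits immediately and take $K$ Frank--Wolfe steps. In step $r=0,\dots,K-1$, apply Proposition \ref{prop:stop} below $s$ to the payoff
\begin{equation}\label{eq:oracle}
Z(s_h)=\max_\rho\ \rho\bigl(\Gamma(s_h,\rho)+X_h-2\mu N_h\bigr)\quad\text{for }h\le\bar T,\qquad Z(s_h)=Z(s_{\bar T})\quad\text{for }h>\bar T .
\end{equation}
Truncate the resulting stopping time at $\bar T$ and select the label in \eqref{eq:oracle}. Mix this exit rule into $\nu$ with coefficient $2/(r+2)$.

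\emph{4. Rounding.} Take the final mixture and a threshold $v\in[\gamma/2,\gamma]$. Let $T_*$ be the first time $h$ at which $h=\bar T$ or $|N_h|>v$. Set
\[
I_k=\ind\Bigl\{\max_{h\le T_k}|N_h|\le v\Bigr\},\qquad y_k=(1-\gamma)\nu_k\rho_kI_k,\qquad y_*=(1-\gamma)W_{T_*}+\gamma-\sum_ky_k .
\]
Let $\omega_k$ be the terminal weight of the exit policy for $(s_{T_k},\rho_k)$, and let $\omega_*$ be that of the fallback policy from $s_{T_*}$. The assembled policy has weight
\begin{equation}\label{eq:omega}
\omega=\sum_ky_k\omega_k+y_*\omega_* .
\end{equation}
Lemma \ref{lem:assembled} shows that this is a valid weight.

\begin{algorithm}[h]
\caption{Multi-Turn Alignment}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Simulator $P$, reward model $R$, and parameter $\alpha\in(0,1/4]$.
\STATE Initialize every library with the base policy.
\FOR{$j=0,\dots,\ell-1$}
\STATE Set $\sigma=2^{-j}$. Repeat $n$ times: a one-step update followed by a segment update.
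\ENDFOR
\STATE Select from $\cL(s_0)$ for the price $\alpha$, and let $w$ be the weight of the selected policy.
\ENSURE The policy $\hat\pi$ with weight $(1-\alpha)w+\alpha$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We state our assumption on the models, followed by the upper and lower bounds.

\subsection{Assumption}
Let $p$ and $p^\dagger$ be the laws of $s_H$ under the base policy in the simulator and in the real environment.

\begin{assumption}\label{asp}
For some $\eps\ge0$,
\[
\sum_zp^\dagger(z)\bigl(R(z)-R^\dagger(z)\bigr)^2\le\eps^2,\qquad \sum_z\Bigl(\sqrt{p(z)}-\sqrt{p^\dagger(z)}\Bigr)^2\le\eps^2 .
\]
\end{assumption}

The first condition is that of \citet{huang2025}. The second bounds the Hellinger distance, which is the usual guarantee for a simulator fitted by maximum likelihood. Both concern only trajectories of the base policy. The models may be arbitrarily wrong on trajectories that it rarely produces.

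\subsection{Optimal Regret and Query Complexity}
The first result shows that the agent can execute $\hat\pi$ without storing the libraries.

\begin{proposition}[Cost of Execution]\label{prop:cost}
There is an agent that makes $(2H)^{O(\ell^{56})}$ calls per episode and, in every real environment, can be coupled with $\hat\pi$ so that their trajectories agree with probability at least $1-\alpha$. The probability includes the draw of the thresholds.
\end{proposition}
\begin{proof}
The proof is given in \S\ref{app:mc}.
\end{proof}

\begin{theorem}[Optimal Regret at Quasi-Polynomial Cost]\label{thm:main}
For every draw of the thresholds, the output of Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:planning}
J(\hat\pi)-\alpha C(\hat\pi)\ge J(\pi)-9\alpha C(\pi)\qquad\text{for all }\pi .
\end{equation}
Under Assumption \ref{asp}, the regret of the agent in Proposition \ref{prop:cost} against every policy $\pi$ is at most
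\begin{equation}\label{eq:regret}
\underbrace{22\,\alpha\,C^\dagger(\pi)}_{\displaystyle\text{\rm(i)}}+\underbrace{78\,\eps^2/\alpha}_{\displaystyle\text{\rm(ii)}} .
\end{equation}
In particular, for $\eps\in(0,1/4]$ and $C\ge1$, the choice $\alpha=\eps/\sqrt C$ gives regret at most $100\,\eps\sqrt C$ against every policy with $C^\dagger(\pi)\le C$, using $(2H)^{\mathrm{polylog}(C/\eps)}$ calls.
\end{theorem}
\begin{proof}
The proof is given in \S\ref{sec:proof}.
\end{proof}

Term (i) is the bias of the penalty, and term (ii) is the loss from model error. Neither depends on $H$. Up to constants, \eqref{eq:regret} is the single-turn guarantee in Theorem 4.1 of \citet{huang2025}. Their Proposition 2.3 shows that the rate $\eps\sqrt C$ cannot be improved with any amount of computation. In our model the argument is short. Let $C=2^k$ with $1\le k\le H$ and $\eps\sqrt C\le1$, make the observations trivial, and set $R=0$. Put the real reward $\eps\sqrt C$ on the $k$-bit prefix that the agent plays least often. The regret is then at least $\eps\sqrt C/2$.

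The next result shows that the polynomial cost of the single-turn problem does not carry over.

\begin{theorem}[Quasi-Polynomial Cost Is Necessary]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\eps\le c$ and $H\ge1/\eps$, and consider any agent that evaluates $R$ at most $H^{c\log(1/\eps)}$ times per episode. There is an instance with $P=P^\dagger$ and $R=R^\dagger$ on which its regret is at least $\sqrt\eps$ against some policy with $C^\dagger(\pi)\le2$.
\end{theorem}
\begin{proof}
The proof is given in \S\ref{app:lower}.
\end{proof}

These instances satisfy Assumption \ref{asp}, so no agent of polynomial cost guarantees regret $O(\eps\sqrt C)$. The two theorems do not determine the power of the logarithm in the exponent. We have not optimized the power $56$, and the algorithm is not meant to be practical.

\section{Proof of Main Results}\label{sec:proof}
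We prove Theorem \ref{thm:main}. Let $\pi^*$ maximize $J(\pi)-3\alpha C(\pi)$. A maximizer exists because the set of policies is compact in the product topology and the objective is continuous by bounded convergence. Write $w$, $\EE_*$, and $\PP_*$ for its weight from $s_0$, its expectation, and its law. In this section we consider only states of positive probability under $\PP_*$. Define
\[
J^*(s)=\EE_*[R(s_H)\,|\,s],\qquad \tau(s)=\alpha\,\EE_*[w(s_H)\,|\,s],\qquad \psi(s)=\tau(s)+\alpha/w(s).
\]
Note that $\tau(s)=\alpha w(s)C_s(\pi^*)\ge\alpha w(s)$. Under $\PP_*$, the functions $J^*$ and $\tau$ are martingales and $\psi$ is a supermartingale.

Let $\kappa_j=2^{1-j/\ell}$. We show by induction that after $j$ phases,
\begin{equation}\label{eq:inv}
Y\bigl(s,\kappa_j\alpha w(s)\bigr)\ \ge\ J^*(s)-(2+j/\ell)\,\psi(s)-2^{-j}\qquad\text{for all }s .
\end{equation}
For $j=0$, this follows from $Y(s,t)\ge-t$. Assume \eqref{eq:inv} for some $j<\ell$ and consider the next phase, whose scale is $\sigma=2^{-j}$. Let $Y_i$ be the library value after $i$ of its $2n$ updates, and define
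\begin{gather*}
U=J^*-\bigl(2+(j+1)/\ell\bigr)\psi,\qquad k_i=\kappa_j(1-4\delta)(1+6\gamma)^{-i},\\
e_i(s)=\bigl(U(s)-Y_i(s,k_i\alpha w(s))\bigr)_+ .
\end{gather*}
The target $U$ is a $\PP_*$-submartingale. Moreover,
\[
k_{2n}/\kappa_j\ge1-4\delta-12n\gamma\ge1-1/(2\ell)\ge2^{-1/\ell},
\]
so $k_{2n}\ge\kappa_{j+1}$. It therefore suffices to prove $e_{2n}\le\sigma/2$.

By \eqref{eq:inv}, we have $e_i\le(\sigma-\psi/\ell)_+\le\sigma$. At a terminal state, $Y_i(s,t)=R(s)-t$, so $e_i(s)=0$. Call $s$ \emph{active} if it is nonterminal and $\psi(s)<\ell\sigma$. Then $e_i$ vanishes at inactive states, and
\begin{equation}\label{eq:range}
\alpha/\ell<w(s)<\ell/\alpha\qquad\text{at active states}.
\end{equation}

\vskip4pt
\noindent{\bf Progress of one update.} The following lemma describes the effect of a one-step update.

\begin{lemma}\label{lem:step}
If update $i+1$ is a one-step update and $s_h$ is active, then
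\[
e_{i+1}(s_h)\le\EE_*[e_i(s_{h+1})\,|\,s_h]+\sigma/(16n).
\]
\end{lemma}
\begin{proof}
The proof is given in \S\ref{app:step}.
\end{proof}

For a segment update, we first compare the assembled policy with any policy whose weight is close to one when it exits.

\begin{lemma}\label{lem:assembled}
In a segment update for $(s,t)$, the function $\omega$ in \eqref{eq:omega} is the weight of a policy. Let $\pi$ be any policy started at $s$, and let $T\le\bar T$ be a stopping time with $|w^\pi(s_T)-1|\le\delta$ almost surely under $\PP_0$. Then the value of the assembled policy at price $t/(1+2\gamma)$ is at least
\[
\EE_\pi\Bigl[\min\bigl\{Y\bigl(s_T,(1+\gamma)t\,w^\pi(s_T)\bigr),\ S(s_T)+\sigma\bigr\}\,\Big|\,s\Bigr]-9B\gamma .
\]
\end{lemma}
\begin{proof}
The proof is given in \S\ref{app:assembled}.
\end{proof}

Starting from an active state $s$, let $T^\circ$ be the first time at which the state is inactive or one of the two actions would move $w/w(s)$ outside $[1-\delta,1+\delta]$. The next lemma shows that a segment update advances all the way to $T^\circ$.

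\begin{lemma}\label{lem:segment}
If update $i+1$ is a segment update and $s$ is active, then
\[
e_{i+1}(s)\le\EE_*[e_i(s_{T^\circ})\,|\,s]+\sigma/(8n).
\]
\end{lemma}
\begin{proof}
The proof is given in \S\ref{app:segment}.
\end{proof}

\vskip4pt
\noindent{\bf Number of segments.} Run $\pi^*$ from an active state $s$ until $T^\circ$. If $s_{T^\circ}$ is active, record a \emph{crossing} and take one more step. Repeat from the resulting state until the first inactive state is reached. Lemmas \ref{lem:step} and \ref{lem:segment} give
\[
e_{2r}(s)\le\EE_*\bigl[\ind\{\text{crossing}\}\,e_{2r-2}(s_{T^\circ+1})\,\big|\,s\bigr]+\sigma/(4n).
\]
Iterating this inequality yields
\begin{equation}\label{eq:unroll}
e_{2n}(s)\le\sigma\,\PP_*(\text{at least $n$ crossings}\,|\,s)+\sigma/4 .
\end{equation}

Consider one segment together with its extra step, if any, and condition on its start. Let $\rho$ be the factor by which $w$ changes over it, so that $\EE_0[\rho]=1$. At a crossing, the base policy produces $|\rho-1|>\delta$ with probability at least $1/2$. The function $x\log x-x+1$ is nonnegative, and it is at least $\delta^2/3$ when $|x-1|>\delta$. Hence
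\[
\EE_*[\log\rho]=\EE_0[\rho\log\rho-\rho+1]\ge\frac{\delta^2}6\,\PP_0(\text{crossing})\ge\frac{\delta^2}{12}\,\PP_*(\text{crossing}).
\]
The weight at most doubles in one step. By \eqref{eq:range}, the sum of $\log\rho$ over all segments is therefore at most $\log(2\ell^2/\alpha^2)\le4\ell$. Thus the expected number of crossings is at most $48\ell/\delta^2\le n/4$. Markov's inequality in \eqref{eq:unroll} gives $e_{2n}\le\sigma/2$, which completes the induction.

At $j=\ell$ and $s=s_0$, inequality \eqref{eq:inv} gives $Y(s_0,\alpha)\ge J(\pi^*)-3\alpha C(\pi^*)-4\alpha$. The final selection loses at most $\zeta\le\alpha$. Mixing with the base policy loses at most $\alpha$ in $J$ and does not increase $C$. Since $\pi^*$ is optimal and $C(\pi)\ge1$, we obtain \eqref{eq:planning}.

\vskip4pt
\noindent{\bf Regret in the real environment.} For any policy with terminal weight $\omega$, both $\omega p$ and $\omega p^\dagger$ are probability distributions. Their total variation distance equals both $\sum\omega(p-p^\dagger)_+$ and $\sum\omega(p^\dagger-p)_+$. Since $(x-y)_+\le2\sqrt x\,|\sqrt x-\sqrt y|$, the Cauchy--Schwarz inequality bounds this distance by $2\eps\min\{C,C^\dagger\}^{1/2}$. We also have
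\begin{equation}\label{eq:dom}
p\le2p^\dagger+2\bigl(\sqrt p-\sqrt{p^\dagger}\bigr)^2,
\end{equation}
which gives $\sum p(R-R^\dagger)^2\le4\eps^2$. Consequently, every policy satisfies
\begin{equation}\label{eq:transfer}
|J(\pi)-J^\dagger(\pi)|\le\min\Bigl\{3\eps\sqrt{C^\dagger(\pi)},\ 4\eps\sqrt{C(\pi)}\Bigr\}.
\end{equation}

Fix $\pi$ and write $C=C^\dagger(\pi)$. Let $\pi'$ follow $\pi$ until its weight first exceeds $1/\alpha$, and follow the base policy afterwards. Its terminal weight $w'$ is a stopped version of the martingale $w^\pi$. Thus $w'\le2/\alpha$ and $C^\dagger(\pi')\le C$. The real probability of switching is $\sum p^\dagger w'\ind\{w'>1/\alpha\}\le\alpha C$, and \eqref{eq:dom} gives $C(\pi')\le2C+8\eps^2/\alpha^2$. Applying \eqref{eq:planning} to $\pi'$ and using \eqref{eq:transfer}, we obtain
\begin{align*}
J^\dagger(\pi)-J^\dagger(\hat\pi)&\le\alpha C+3\eps\sqrt C+9\alpha C(\pi')+\Bigl(4\eps\sqrt{C(\hat\pi)}-\alpha C(\hat\pi)\Bigr)\\
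&\le19\alpha C+3\eps\sqrt C+76\eps^2/\alpha .
\end{align*}
Execution adds at most $\alpha$ by Proposition \ref{prop:cost}. Finally, $3\eps\sqrt C\le2\alpha C+2\eps^2/\alpha$, which gives \eqref{eq:regret} and proves Theorem \ref{thm:main}.

\begin{thebibliography}{99}
\bibitem[Bhandari et al.(2026)]{bhandari2026} Bhandari, J., Gupta, D., Zhan, H., Wang, Z., Pimpalkhute, V., Liu, Z., Xing, E. and Srivastava, R. (2026). On turn-level best-of-$N$ sampling for scaling LLM agents. arXiv:2611.06868.
\bibitem[Burkholder(1979)]{burkholder1979} Burkholder, D. L. (1979). A sharp inequality for martingale transforms. \emph{Annals of Probability}, 7.
\bibitem[Chen and Glasserman(2007)]{chen2007} Chen, N. and Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. \emph{Finance and Stochastics}, 11.
\bibitem[Goldberg and Chen(2018)]{goldberg2018} Goldberg, D. A. and Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
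\bibitem[Grill et al.(2019)]{grill2019} Grill, J.-B., Domingues, O. D., M\'enard, P., Munos, R. and Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. In \emph{NeurIPS}.
\bibitem[Hanneke et al.(2026)]{hanneke2026} Hanneke, S., Wang, H. and Xu, M. (2026). Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402.
\bibitem[Hosseini et al.(2026)]{hosseini2026} Hosseini, H., Mandal, D. and Zhang, D. (2026). Inference-time Nash alignment. arXiv:2609.08082.
\bibitem[Huang et al.(2024)]{huang2024} Huang, A., Zhan, W., Xie, T., Lee, J. D., Sun, W., Krishnamurthy, A. and Foster, D. J. (2024). Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. arXiv:2407.13399.
\bibitem[Huang et al.(2025)]{huang2025} Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A. and Foster, D. J. (2025). Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.
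\bibitem[Jaggi(2013)]{jaggi2013} Jaggi, M. (2013). Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}.
\bibitem[Kakade and Langford(2002)]{kakade2002} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{ICML}.
\bibitem[Kearns et al.(2002)]{kearns2002} Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49.
\bibitem[Laidlaw et al.(2025)]{laidlaw2025} Laidlaw, C., Singhal, S. and Dragan, A. (2025). Correlated proxies: A new definition and improved mitigation for reward hacking. In \emph{ICLR}.
\bibitem[Meunier et al.(2025)]{meunier2025} Meunier, M., Reisinger, C. and Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
\bibitem[Saks and Zhou(1999)]{saks1999} Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58.
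\bibitem[Sriraman and Block(2026)]{sriraman2026} Sriraman, V. and Block, A. (2026). Revisiting the (sub)optimality of best-of-$N$ for inference-time alignment. arXiv:2603.05739.
\bibitem[von Stengel(1996)]{stengel1996} von Stengel, B. (1996). Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14.
\end{thebibliography}

\newpage
\appendix

\section{Nested Simulation}\label{app:mc}
A \emph{feature} is a function on states with values in a specified interval inside $[-\Lambda,\Lambda]$, where $\Lambda\ge2$. A \emph{program} starts from the feature $R$, extended by zero to nonterminal states. It builds each further feature $f$ from earlier ones by one of three operations.
\begin{itemize}
\item[(a)] \emph{Path map.} The value $f(s)$ is a function of at most $\Lambda$ values of earlier features at prefixes of $s$. This function is $\Lambda$-Lipschitz in the maximum norm on the product of their intervals. The function and its arguments may depend on the depth and the actions of $s$.
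\item[(b)] \emph{Rollout.} Either $f(s)=\EE_0[g(s_H)\,|\,s]$, or $f(s)=Pg(s,a)$ for a fixed $a$.
\item[(c)] \emph{Test.} $f(s)=\ind\{g(s)>u\}$, where $u$ is uniform on an interval of length at least $1/\Lambda$. Each test has its own independent threshold, which is shared by all states.
\end{itemize}
The \emph{nesting level} of a feature is the length of the longest chain of operations that leads to it.

\begin{lemma}\label{lem:mc}
Let $f$ have nesting level $d\ge1$, and let $m\ge\Lambda$ be an integer. For every state $s$, at most $(2mH)^d$ calls give an estimate with $\EE|\hat f(s)-f(s)|\le\Lambda^{2d}/\sqrt m$. The expectation is over the thresholds and the samples.
\end{lemma}
\begin{proof}
Evaluate the program recursively, replacing each rollout by an average over $m$ fresh samples. All estimates remain in their intervals. Let $\eta_d$ be the supremum of the expected error over states and over features of nesting level at most $d$, so that $\eta_0=0$.

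A path map has error at most $\Lambda^2\eta_{d-1}$. A rollout has error at most $\eta_{d-1}+\Lambda/\sqrt m$, because the sampled states are independent of the thresholds. In a test, $u$ is independent of $(g(s),\hat g(s))$, so it falls between them with probability at most $\Lambda\eta_{d-1}$. Thus $\eta_d\le\Lambda^2\eta_{d-1}+\Lambda/\sqrt m$, which gives the error bound. The number of calls satisfies $c_0=1$ and $c_d\le m(c_{d-1}+H)$, which gives the cost bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cost}}
We express Algorithm \ref{alg:main} as a program. A state determines all its prefixes, so an object attached to a start state is indexed by the depth of that start state. Each library entry is represented by its terminal weight. Then $J_s$, $C_s$, $\bar F$, and $PS$ are rollouts, and sums, products, maxima, and minima are path maps. The indicator that a stopping time equals $h$, or that a given entry is selected, is a product of tests and their complements. Evaluation at a stopping time or at a selected entry is a sum against these indicators. This accounts for every operation in \S\ref{sec:alg} and in \eqref{eq:stopupdate}.

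Each iteration of \eqref{eq:stopupdate} adds $O(1)$ nesting levels. In step 1 of a segment update, Proposition \ref{prop:stop} applies with $x=O(\ell)$. In step 3, it applies with $x=8B+8\mu$. To see this, note that for $h\le j\le\bar T$,
\[
Z(s_j)-Z(s_h)\le8B+4\mu|N_j-N_h|.
\]
Doob's inequality and orthogonality give $\EE_0[\max_{j\ge h}|N_j-N_h|\,|\,s_h]\le2\,\mathrm{Var}_0(F\,|\,s_h)^{1/2}\le2$. Hence each stopping problem takes $O(\ell)$ iterations. There are $2n\ell=O(\ell^4)$ updates, each with at most $K+1=O(\ell^{21})$ successive stopping problems. The nesting level is therefore $d=O(\ell^{26})$.

An update at most doubles the largest weight in the libraries. For \eqref{eq:omega}, this is shown in \S\ref{app:assembled}. The libraries have size $2^{O(\ell)}$, and the threshold intervals have length at least $\zeta/2$. We may thus take $\log\Lambda=O(\log(2H)+\ell^4)$, with every weight at most $\Lambda$.

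The terminal weight of $\hat\pi$ is at least $\alpha$. By Proposition \ref{prop:weights}(a), $\hat\pi(1\,|\,s)$ is then a $(1/\alpha)$-Lipschitz function of two features, so it is a feature too. The agent estimates it by Lemma \ref{lem:mc} to expected error $\alpha/(\Lambda H)$ and draws its action accordingly. In any environment, $\hat\pi$ reaches a state with at most $\Lambda$ times its base probability, and the latter does not depend on the thresholds. A stepwise coupling therefore fails with probability at most $\alpha$. The logarithm of the total number of calls is $O(d^2\log\Lambda)=O(\ell^{56}\log(2H))$. \qed

\section{Optimal Stopping}\label{app:stop}
We prove Proposition \ref{prop:stop}. Start from $S(s_h)=\EE_0[\max_{j\ge h}Z(s_j)\,|\,s_h]$. This is a supermartingale with $Z\le S\le Z^*+x$. Given any supermartingale $S\ge Z$, define for $i\le j$
\[
A_{i,j}=\sum_{l=i}^{j-1}\bigl(S(s_l)-\EE_0[S(s_{l+1})\,|\,s_l]\bigr),\qquad c_{i,j}=A_{i,j}+S(s_j)-Z(s_j),\qquad \xi_i=\min_{j\ge i}c_{i,j}\ge0 .
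\]
The update is
\begin{equation}\label{eq:stopupdate}
S'(s_j)=\min_{i\le j}\ \bigl\{S(s_j)+A_{i,j}-\EE_0[\xi_i\,|\,s_j]\bigr\}.
\end{equation}
For fixed $i$, the expression in braces is a martingale in $j$. It is at least $Z(s_j)$ because $\xi_i\le c_{i,j}$. Hence $S'$ is a supermartingale that dominates $Z$, and so it dominates $Z^*$.

Suppose that $\Delta=S-Z^*\le b$ everywhere, with $b>0$. We claim that $S'-Z^*\le13b/16$. Condition on $s_i$, and let $T$ be the first $j\ge i$ with $c_{i,j}\le b/4$, or $j=H$, or $A_{i,j+1}>b/4$. This is a stopping time because $A_{i,j+1}$ is determined by $s_j$. Also, $A_{i,T}\le b/4$. Since $Z^*$ is a supermartingale,
\[
\Delta(s_i)\le\EE_0[A_{i,T}+\Delta(s_T)].
\]
If $c_{i,T}\le b/4$, the integrand is at most $b/4$. Otherwise $\xi_i>b/4$, and the integrand is at most $b/4+b$. Markov's inequality gives $\Delta(s_i)\le b/4+4\,\EE_0[\xi_i]$. Taking the last term of the minimum in \eqref{eq:stopupdate}, we obtain
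\[
S'(s_i)-Z^*(s_i)\le\Delta(s_i)-\EE_0[\xi_i]\le\tfrac34\Delta(s_i)+\tfrac1{16}b\le\tfrac{13}{16}b .
\]
This proves the claim and the bound on the number of iterations.

Now let $S\le Z^*+\zeta$, and let $T$ be the first time at which $S-Z\le u$. Such a time exists because $Z^*=Z$ at terminal states. Before $T$ we have $Z^*>Z$, so the Bellman equation makes $Z^*$ a martingale until $T$. Therefore $\EE_0[Z(s_T)\,|\,s]\ge\EE_0[Z^*(s_T)\,|\,s]-2\zeta=Z^*(s)-2\zeta$. \qed

\section{Proofs of Auxiliary Results}
Throughout this section, expectations are conditional on the start state $s$.

\subsection{Proof of Proposition \ref{prop:weights}}\label{app:weights}
The weight of a policy has increments $a_jw^\pi(s_j)(2\pi(1\,|\,s_j)-1)$, which proves necessity in (a). Conversely, suppose that $F=1+\sum_ja_j\phi(s_j)\ge0$. Its partial sums equal $\bar F(s_j)$, so they are nonnegative. Moreover, $\bar F(s_{j+1})=P\bar F(s_j,a_j)$, whose average over $a_j$ is $\bar F(s_j)$. The weight of the stated policy, defined arbitrarily where $\bar F=0$, therefore telescopes to $F$.

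For (b), each summand of $\cA\bar F$ averages to zero over the two actions, so it has the form $a_j\phi(s_j)$. The remainder is $\bar F(s)+(\cM\bar F)_H$. It is orthogonal to $\cV$ because action increments and observation increments are martingale differences at distinct half-steps. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Write $s=s_h$. By \eqref{eq:range}, some $t\in\cT$ satisfies $k_{i+1}\alpha w(s)\le t\le(1+\gamma)k_{i+1}\alpha w(s)$. Obtain $p$ from $\pi^*(\cdot\,|\,s)$ by rounding the smaller probability down to a multiple of $\zeta$. Then $p(a)\le(1+2\zeta)\pi^*(a\,|\,s)$. Hence $2p(a)t\le k_i\alpha w(s')$ at every successor $s'$ of $(s,a)$ with $p(a)>0$.

The policy added for $(s,t,p)$ has value at price $t$ at least
\[
\sum_ap(a)\sum_{s'}P(s'\,|\,s,a)\,Y_i\bigl(s',k_i\alpha w(s')\bigr)-\zeta .
\]
The values of $Y_i$ in this sum lie in $[-4\ell,1]$. Replacing $p$ by $\pi^*$ and using the submartingale property of $U$, we obtain
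\[
Y_{i+1}(s,k_{i+1}\alpha w(s))\ge U(s)-\EE_*[e_i(s_{h+1})]-(4\ell+2)\zeta .
\]
The last term is at most $\sigma/(16n)$ in magnitude. \qed

\subsection{Proof of Lemma \ref{lem:assembled}}\label{app:assembled}
\noindent{\bf Validity of the weight.} Let $E$ be the event $|N_{T_*}|>v$. We claim that
\begin{equation}\label{eq:remainder}
-\gamma\ \le\ W_{T_*}-\sum_k\nu_k\rho_kI_k\ \le\ (1+\delta)\sum_k\nu_k(1-I_k)+\gamma .
\end{equation}
Outside $E$, we have $T_*=\bar T$ and every $I_k=1$, so the middle term is $-N_{T_*}$. If $E$ occurs at the start, every $I_k=0$ and the middle term is $1$. If $E$ occurs at a later time $h$, then $I_k=\ind\{T_k<h\}$ and $W_h=P\bar F(s_{h-1},a_{h-1})-N_{h-1}$. The middle term is then
\[
\sum_{k:\,T_k\ge h}\nu_k\,\EE_0[\rho_k\,|\,s_{h-1},a_{h-1}]-N_{h-1},
\]
with $|N_{h-1}|\le\gamma$. This proves \eqref{eq:remainder}. It follows that
\begin{equation}\label{eq:ystar}
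0\le y_*\le(1+\delta)\sum_k\nu_k(1-I_k)+2\gamma\le2\cdot\ind_E+2\gamma .
\end{equation}
The total $y=\sum_ky_k+y_*=(1-\gamma)W_{T_*}+\gamma$ lies in $1+\cV$, and it is at most $1+\delta+2\gamma\le2$. Now write
\[
\omega=y+\sum_ky_k(\omega_k-1)+y_*(\omega_*-1).
\]
Since $y_k$ is determined at $T_k$ and $y_*$ is determined at $T_*$, we have $\omega-1\in\cV$. Also $\omega\ge0$, so $\omega$ is a weight. It is at most twice the largest weight in the previous libraries.

\vskip4pt
\noindent{\bf Loss from rounding.} By the Cauchy--Schwarz inequality and \eqref{eq:ystar},
\begin{align*}
\omega^2&\le\Bigl(\sum_k\frac{y_k}{\rho_k}+\frac{y_*}{1+\delta}\Bigr)\Bigl(\sum_ky_k\rho_k\omega_k^2+y_*(1+\delta)\omega_*^2\Bigr)\\
&\le(1+2\gamma)\Bigl(\sum_ky_k\rho_k\omega_k^2+y_*(1+\delta)\omega_*^2\Bigr).
\end{align*}
Let $V$ be the value of the assembled policy at price $t/(1+2\gamma)$, and let $\Gamma_k=\Gamma(s_{T_k},\rho_k)$. The guarantees of the exit and fallback policies, together with $\EE_0[y]=1$, give
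\[
V\ge\EE_0\Bigl[\sum_ky_k\bigl(S(s_{T_k})+\Gamma_k\bigr)+y_*S(s_{T_*})\Bigr]-5\zeta .
\]
Substitute $S(s_h)=S(s)+X_h+(\cM S)_h$. By optional stopping, the terms involving $\cM S$ sum to $\EE_0[y\,(\cM S)_H]$. This vanishes because $y\in1+\cV$. Hence
\[
V\ge S(s)+\EE_0\Bigl[\sum_ky_k(\Gamma_k+X_{T_k})+y_*X_{T_*}\Bigr]-5\zeta .
\]
We have $|\Gamma_k+X_{T_k}|\le2B$, $|X_{T_*}|\le B$, and $0\le\nu_k\rho_k-y_k\le2\nu_k(\gamma+\ind_E)$. By \eqref{eq:ystar}, replacing $y_k$ with $\nu_k\rho_k$ and dropping $y_*$ changes the expectation by at most $6B(\gamma+\PP_0(E))$. Doob's inequality gives $\PP_0(E)\le4\|N_H\|^2/\gamma^2$. By the choice of $\mu$,
\begin{equation}\label{eq:round}
V\ge S(s)+\Phi(\nu)-6B\gamma-5\zeta .
\end{equation}

\vskip4pt
\noindent{\bf Loss from optimization.} Up to an additive constant, the linearization of $\Phi$ at $\nu$ assigns to an exit rule $(T,\rho)$ the value
\[
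\EE_0\bigl[\rho\,(\Gamma(s_T,\rho)+X_T)\bigr]-2\mu\,\EE_0[\rho N_H]=\EE_0\bigl[\rho\,(\Gamma(s_T,\rho)+X_T-2\mu N_T)\bigr].
\]
By Proposition \ref{prop:stop}, step 3 maximizes this value to within $3\zeta$. Any two labels differ by at most one, so a step of size $\theta$ has quadratic remainder at most $\mu\theta^2$. Let $g_r$ be $\sup\Phi-\Phi(\nu)-3\zeta$ after $r$ steps. Concavity gives $g_{r+1}\le(1-\theta_r)g_r+\mu\theta_r^2$ with $\theta_r=2/(r+2)$. By induction, $g_r\le4\mu/(r+2)$ for $r\ge1$. The final mixture thus satisfies
\begin{equation}\label{eq:fw}
\Phi(\nu)\ge\sup\Phi-B\gamma-3\zeta .
\end{equation}

\vskip4pt
\noindent{\bf Comparison with $\pi$.} Let $\rho=w^\pi(s_T)$, and round it up to a label $\tilde\rho\le\rho+\gamma^2\le(1+\gamma)\rho$. Since $\rho-1\in\cV$, the exit rule $(T,\tilde\rho)$ has $\|N_H\|\le\gamma^2$. Therefore
\begin{align*}
\sup\Phi&\ge\EE_0\bigl[\rho\,(\Gamma(s_T,\tilde\rho)+X_T)\bigr]-2B\gamma^2-\mu\gamma^4\\
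&\ge\EE_\pi\bigl[\Gamma(s_T,\tilde\rho)+S(s_T)\bigr]-S(s)-B\gamma,
\end{align*}
where the second line uses \eqref{eq:split}. The integrand is at least $\min\{Y(s_T,(1+\gamma)t\rho),\,S(s_T)+\sigma\}$. Combining this with \eqref{eq:round}, \eqref{eq:fw}, and $8\zeta\le B\gamma$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:segment}}\label{app:segment}
We use the following inequality of \citet{burkholder1979}. Let $f$ be a martingale, and let $g$ be its transform by a predictable sequence bounded by one in absolute value. Then $\PP(\max_j|g_j|\ge b)\le2\max_j\EE|f_j|/b$.

It implies that every bounded nonnegative $\PP_0$-supermartingale $G$ satisfies
\begin{equation}\label{eq:weak}
\PP_0\Bigl(\max_h|(\cA G)_h|\ge b\Bigr)\le6G(s)/b .
\end{equation}
Indeed, let $A$ be the increasing compensator of $G$, so that $\EE_0[A_H]\le G(s)$. When actions and observations are revealed in separate half-steps, $G+A$ extends to a nonnegative martingale. The process $\cA G+A$ is its transform by zeros and ones. Applying Burkholder's inequality to this transform and Markov's inequality to $A_H$, both at level $b/2$, gives \eqref{eq:weak}.

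By \eqref{eq:range}, we may choose $t\in\cT$ with
\[
(1+2\gamma)k_{i+1}\alpha w(s)\le t\le(1+\gamma)(1+2\gamma)k_{i+1}\alpha w(s).
\]
Then $(1+\gamma)t\le k_i\alpha w(s)$. Consider the update for $(s,t)$. If $S(s)\ge U(s)$, the fallback policy gives $e_{i+1}(s)\le4\zeta$, which suffices. Assume from now on that $S(s)<U(s)$.

Write $\rho=w/w(s)$. Up to and including $T^\circ$, we have $|\rho-1|\le\delta$, and hence $(1+\delta)t\le(1+\delta)(1-4\delta)\kappa_j\alpha w(s)\le\kappa_j\alpha w$. Since $S\ge Y_i(\cdot,(1+\delta)t)$, the induction hypothesis \eqref{eq:inv} gives
\begin{equation}\label{eq:Slower}
S(s_h)\ge U(s_h)-\sigma\qquad\text{for }h\le T^\circ .
\end{equation}

\vskip4pt
\noindent{\bf The deadline rarely precedes $T^\circ$.} Let $\lambda=J^*-6\tau$, that is, $\lambda(s')=\EE_*[R(s_H)-6\alpha w(s_H)\,|\,s']$. At a state $s'$ before $T^\circ$, both actions have positive probability under $\pi^*$. The derivative of $J-3\alpha C$ with respect to $\pi^*(1\,|\,s')$ is the probability of reaching $s'$ times $P\lambda(s',1)-P\lambda(s',-1)$. Optimality forces this derivative to vanish, so $P\lambda(s',a)=\lambda(s')$ for both actions. Thus $\cA\lambda=0$ until $T^\circ$, and $\lambda$ is a $\PP_0$-martingale until then. So is $\rho\psi$, because
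\[
\rho(s')\psi(s')=\frac{\alpha}{w(s)}\Bigl(\EE_0[w(s_H)^2\,|\,s']+1\Bigr).
\]

Define $G'=6\rho\psi$ and $G=S-\lambda+G'+\sigma$, both stopped at $T^\circ$. They are $\PP_0$-supermartingales, and $G'\ge0$. Also $G\ge0$, by \eqref{eq:Slower} and the inequalities $U\ge J^*-3\psi$, $\lambda\le J^*$, and $\rho\ge1/2$. Since $S(s)<U(s)\le J^*(s)$ and $s$ is active, we have $G(s)\le13\ell\sigma$ and $G'(s)\le6\ell\sigma$. Until $T^\circ$, we have $X=\cA G-\cA G'$. Applying \eqref{eq:weak} twice with $b=B/4$ gives
\[
\PP_0\Bigl(\max_{h\le T^\circ}|X_h|>B/2\Bigr)\le456\,\ell\sigma/B .
\]
If $\bar T<T^\circ$, the next action makes $|X|>B/2$ with base probability at least $1/2$. Therefore
\begin{equation}\label{eq:deadline}
\PP_*(\bar T<T^\circ)\le(1+\delta)\,\PP_0(\bar T<T^\circ)\le1000\,\ell\sigma/B=1/(16n).
\end{equation}

\vskip4pt
\noindent{\bf Conclusion.} Apply Lemma \ref{lem:assembled} to $\pi^*$ with $T=\min\{T^\circ,\bar T\}$. By \eqref{eq:Slower} and $(1+\gamma)t\le k_i\alpha w(s)$, both entries of the minimum are at least $U(s_T)-e_i(s_T)$. Since $U$ is a $\PP_*$-submartingale,
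\[
e_{i+1}(s)\le\EE_*[e_i(s_T)]+9B\gamma\le\EE_*[e_i(s_{T^\circ})]+\sigma\,\PP_*(\bar T<T^\circ)+9B\gamma .
\]
By \eqref{eq:deadline} and the choice of $\gamma$, each of the last two terms is at most $\sigma/(16n)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The instance nests many copies of one block. A block is controllable or not according to whether hidden noise is attached to the state before an action or to the state after it. The symbols below are local to this section. Set
\[
D=\Bigl\lfloor\frac{\log(1/\eps)}{80\log400}\Bigr\rfloor,\qquad \eta=400^{-D},\qquad L=\lceil\sqrt H\rceil\ge\eta^{-40},\qquad q=\frac1{16\cdot14^D}.
\]
For small enough $c$, we have $D\ge1$ and $2+DL\le H$. Let $M$ be a sufficiently large integer.

\subsection{The Instance}
A \emph{block} is a tree of $L$ steps whose observations are uniform on $[M]$. It has a \emph{type} $\theta\in\{0,1\}$. Each block has its own independent standard Gaussian variables: $g(s)$ for each of its states and $g'(z)$ for each of its exits. Suppose that an exit $z$ is reached through the states $s^0,\dots,s^L$ and the actions $a^0,\dots,a^{L-1}$. Its \emph{score} is
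\[
y(z)=\frac1{\sqrt L}\sum_{j=0}^{L-1}a^j\,g(s^{j+1-\theta})+\eta^2g'(z),
\]
and its \emph{mark} is $\ind\{y(z)>-1\}$. At level $k>1$, each exit starts a block of level $k-1$ whose type is the mark. At level $1$, the mark is the reward.

The first observation is ``live'' with probability $q$, and otherwise the reward is zero. In the live case, the second action $a$ and a uniform observation in $[M]$ lead to a block of level $D$ and type $\ind\{a=\chi\}$. Here $\chi$ is a hidden uniform sign. Dummy steps fill the rest of the horizon. The transition kernel is fixed and known, and only the reward function is random. Probabilities below include its draw and are conditional on the live case.

\subsection{Values of the Two Types}
Let $V^*$ be the unconstrained optimal value in the realized instance. Let $m_k$ be the expectation of $1-V^*$ at the entry of a block of type $0$ and level $k$, with $m_0=1$.

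In a block of type $0$, the law of the instance below a state depends on the past only through the partial sum in the score. Given this sum, the values of the $M$ successors under one action are independent and identically distributed in $[0,1]$. By the symmetry of $g$, their mean does not depend on the action. The maximum of the two averages therefore exceeds this mean by at most $1/\sqrt M$ in expectation. Along a fixed path, the mark is zero with probability at least $\PP(N(0,1)\le-1)>1/7$. Backward induction gives $m_k\ge m_{k-1}/7-L/\sqrt M$, and hence
\begin{equation}\label{eq:type0}
m_D\ge7^{-D}-H/\sqrt M .
\end{equation}

We next define a comparator $\pi$, which knows the instance. It follows the base policy except as described here. In the live case, it plays $\chi$ at the second step. In a block of type $1$, let $v_0=1$ and $v_{j+1}=v_j+a^jg(s^j)/\sqrt L$. If $v_j\le\eta$ or $|g(s^j)|>\eta\sqrt L$, it reverts to the base policy for good. Otherwise it plays $a$ with probability
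\[
\frac{v_j+a\,g(s^j)/\sqrt L}{2v_j}.
\]

The weight accumulated in the block is the stopped process $v$. Under the base policy, this is a martingale with second moment at most $2$. The expected coverage from the entry of level $D$ is thus at most $2^D$. Counting the choice of $\chi$, the expected coverage in the live case is at most $2^{D+1}$. The same argument shows that the comparator reaches $v\le\eta$ within a block with probability at most $\eta$, since its weight is at most $\eta$ on that event. It meets a large $|g|$ with probability at most $3/(\eta^4L)\le\eta$. If $v_L>\eta$, the mark is zero with probability at most $\eta^2$. Its expected reward is therefore at least
\begin{equation}\label{eq:type1}
1-3D\eta\ge1-7^{-D}/16 .
\end{equation}

\subsection{The Cost of Learning a Type}
We generate the marks of a block on request. For a new exit, let $f_0$ and $f_1$ be the conditional densities of its score given the earlier scores, under the two types. Suppose that the block does not yet know its type. With probability $\int\min\{f_0,f_1\}$, it draws the score from the normalized minimum. Otherwise it \emph{asks} for $\theta$ and draws from the normalized remainder $f_\theta-\min\{f_0,f_1\}$. After asking, it always draws from $f_\theta$. In every case the score has conditional density $f_\theta$, so the procedure is exact for any adaptive sequence of requests.

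Replace the blocks by these procedures, one level at a time from the bottom. Asking for a type is a request to the parent block, or a request for $\chi$ at level $D$. The blocks of a level are independent given their types, and the agent together with the lower levels makes adaptive requests to them. The joint law of $\chi$ and the agent's view is therefore unchanged.

\begin{lemma}\label{lem:ask}
Let $r=\lfloor L^{1/6}\rfloor$. Conditional on the past at its first request, a block asks for its type within its first $r$ requests with probability at most $L^{-1/6}$.
\end{lemma}
\begin{proof}
Until the block asks, the run does not depend on the answer. We may thus assume that the answer is $\theta=0$. We may also fix all randomness outside the block and pad the requests to exactly $r$ distinct exits.

Let $y$ be the vector of their scores, and let $\Sigma_\theta$ be the prior covariance matrix at these exits under type $\theta$. If two distinct exits have last common state $s^j$, their covariance is $j/L$ under type $0$ and $(j\pm1)/L$ under type $1$. The diagonals agree, and $\Sigma_\theta\succeq\eta^4I$. With $\beta=r/(L\eta^4)\le rL^{-9/10}$, it follows that $\Sigma_1\preceq(1+\beta)\Sigma_0$ and $\Sigma_0\preceq(1+\beta)\Sigma_1$.

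The product of the conditional densities under type $\theta$ is the density of $N(0,\Sigma_\theta)$ at $y$. Moreover, $y^\top\Sigma_0^{-1}y$ is the sum of the squared standardized innovations, so it has mean $r$ even for adaptive requests. Summing over the requests gives
\[
\EE\sum\mathrm{KL}(f_0\,\|\,f_1)=\frac12\,\EE\Bigl[\log\frac{\det\Sigma_1}{\det\Sigma_0}+y^\top(\Sigma_1^{-1}-\Sigma_0^{-1})y\Bigr]\le r\beta .
\]
The probability of asking is at most $\EE\sum\mathrm{TV}(f_0,f_1)$. By Pinsker's inequality and the Cauchy--Schwarz inequality, this is at most $(r^2\beta)^{1/2}\le L^{-1/5}$.
\end{proof}

Let $n_0$ bound the number of reward evaluations before the second action, and let $n_k$ be the number of blocks of level $k$ that ask during that time. Level $k$ receives at most $n_{k-1}$ requests. A block that asks either does so within its first $r$ requests or receives more than $r$ requests. Lemma \ref{lem:ask} therefore gives
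\[
\EE[n_k]\le2L^{-1/6}\,\EE[n_{k-1}].
\]
For small enough $c$, we have $n_0\le H^{D/24}\le\frac12(L^{1/6}/2)^D$, and so $\PP(n_D\ge1)\le1/2$. A run with $n_D=0$ never reads $\chi$. Thus the agent plays $a\ne\chi$ with probability at least $1/4$.

\subsection{The Regret}
After the action $-\chi$, the agent's expected reward is at most the average of $V^*$ over $M$ independent blocks of type $0$. This average differs from $1-m_D$ by at most $1/\sqrt M$ in expectation. By \eqref{eq:type0}, the agent's expected reward is at most $1-7^{-D}/5$ when $M$ is large. By \eqref{eq:type1}, its expected regret against $\pi$ in the live case is at least $(1/5-1/16)\,7^{-D}$.

Call an instance \emph{good} if the coverage of $\pi$ in the live case is at most $1/q$. By Markov's inequality, an instance fails to be good with probability at most $2^{D+1}q=7^{-D}/8$. The regret is at most one on such instances. Hence some good instance has regret at least
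\[
\bigl(1/5-1/16-1/8\bigr)\,7^{-D}=7^{-D}/80
\]
in the live case. On this instance, $C^\dagger(\pi)\le(1-q)+q\cdot(1/q)\le2$, and the unconditional regret is at least
\[
q\cdot7^{-D}/80=98^{-D}/1280\ge400^{-2D}\ge\sqrt\eps .
\]
This proves Theorem \ref{thm:lower}. \qed

\end{document}
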